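# Over-relaxation accelerates simultaneous and alternating projection algorithms for split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that relaxation parameters in $[1,2)$ suffice to accelerate alternating projections between two arbitrary closed convex sets in a Hilbert space, with no inertial term and no loss of Fejér monotonicity. If the sets intersect, the parameters $2-2/(k+2)$ give an error of at most $R/(k+1)$, where $R$ is the initial distance to the intersection. In infinite dimension, and for a starting point in one of the sets, this is exactly the best worst-case bound of any deterministic method using $k$ projections. Under a linear error bound, Young's formula for successive over-relaxation holds: for every constant parameter in $[1,2)$, the worst convergence factor is that of two lines.

For consistent split equality problems, using upper bounds on the operator norms and at most two auxiliary vectors, we obtain a simultaneous and an alternating algorithm. Their residual bounds after $N$ iterations are asymptotically $R/(\sqrt2N)$ and $R/(2N)$, with $R$ measured in a weighted norm. Both constants are optimal in the respective classes of deterministic methods.

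**MSC:** 90C25; 47J25; 65F10

**Keywords:** split equality problem; simultaneous projection algorithm; alternating projection algorithm; over-relaxation; Fejér monotonicity

## 1 Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, and bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$. Moudafi's split equality problem (SEP) [1] is to

$$\text{find } x\in C,\ y\in Q \quad\text{with}\quad Ax=By. \tag{1}$$

Its two basic solvers have the form

$$\begin{cases}x^{k+1}=P_C\big(x^k-\beta A^*(Ax^k-By^k)\big),\\ y^{k+1}=P_Q\big(y^k-\beta' B^*(By^k-A\hat x^k)\big).\end{cases} \tag{2}$$

The choice $\hat x^k=x^k$ gives the simultaneous algorithm [2], and $\hat x^k=x^{k+1}$ gives the alternating algorithm [1].

Dong and Jiang [3] sought faster methods through better stepsizes. They combined a simultaneous or an alternating prediction with a relaxed correction, and compared algorithms by their contraction inequalities, that is, by Fejér monotonicity. FISTA [4] was nevertheless faster on some of their hardest test problems, and they proposed adding inertia. Their work raises two questions. Can a contraction method reach the speed of FISTA through its relaxation parameters alone? And how much does alternation gain over simultaneous updating?

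The first question is already of interest for $A=B=I$, when one seeks a common point of two closed convex sets $X$ and $Y$. Write $X_k=X$ for even $k$ and $X_k=Y$ for odd $k$. The following method is classical [5].

**Algorithm 1.1** Given $z_0$ and parameters $\gamma_k=1+\theta_k\in[1,2)$, compute for $k=0,1,2,\dots$

$$p_k=P_{X_k}(z_k),\qquad z_{k+1}=z_k+\gamma_k(p_k-z_k).$$

For $\gamma_k\equiv1$, the worst-case distance from $p_k$ to the other set is of order $k^{-1/2}$. Under a linear error bound with constant $s$, the general theory of relaxed projections gives convergence factors $1-O(s^2)$ [6, 7].

Much more is known for subspaces, where Algorithm 1.1 is a form of successive over-relaxation (Young [8], Golub and Varga [9]). Fält and Giselsson [10] showed that $\gamma=2/(1+s)$ gives the factor $(1-s)/(1+s)$ per pair of projections, where $s$ is the sine of the Friedrichs angle. They later obtained this rate locally for smooth manifolds, and for convex sets on which the iteration eventually reduces to the manifold case [11]. These are the results closest to ours. Further optimal rates for linear and affine subspaces appear in [12, 13].

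For general convex sets, the order $1/k$ can be reached by inertia [4, 14] or by anchoring. For instance, Lieder's bound [15] for Halpern's iteration, applied to the product of the two reflections, gives about $2R/k$ after $k$ projections. Long gradient steps give a partial acceleration, with objective error $O(k^{-1.27})$ instead of $O(k^{-2})$ [16, 17]. For gradient descent, adaptive and random stepsizes have recently been shown to exceed that exponent [18, 19].

We prove the following results, none of which assumes smoothness of the sets or finite dimension.

1. If $X\cap Y\ne\emptyset$, the choice $\theta_k=k/(k+2)$ gives the error bound $R/(k+1)$, which is exactly optimal among deterministic methods started in $X$ (Theorems 3.1 and 5.1). If the distance between $X$ and $Y$ is merely attained, $\theta_k=k/(k+3)$ gives an $O(k^{-2})$ bound for the excess squared distance.
2. Under a linear error bound, Young's convergence factor is valid for every constant $\gamma\in[1,2)$ (Theorem 3.2). A self-adaptive rule attains the best of these factors asymptotically, without knowing $s$ (Theorem 3.3).
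3. Both algorithms in (2) have relaxed versions to which these theorems apply (Theorems 3.4 and 3.5). For consistent problems and deterministic methods, alternation improves the optimal worst-case residual by a factor that tends to $\sqrt2$ (Theorem 5.2).

Our SEP algorithms are not those of [3]. They require upper bounds on $\|A\|$ and $\|B\|$, they store one or two auxiliary vectors in $H_3$, and their Fejér monotonicity holds in a space that includes these vectors.

Several tools are borrowed. The energy in Theorem 3.1 is modelled on those used for inertial methods [4, 20]. The self-adaptive rule is a safeguarded form of the parameter estimation in [21]. The reduction to two sets uses the dilation of [22] and the product space of [23], and the lower bounds use the resisting-oracle technique of [24].

Section 2 collects the preliminaries and Section 3 contains the convergence theorems. Section 4 treats the split feasibility problem, and Section 5 gives the examples that prove optimality.

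## 2 Preliminaries

Let $X,Y$ be nonempty closed convex subsets of a real Hilbert space $H$, and let $\Omega=X\cap Y$. When $\Omega\neq\emptyset$, we write $d(z)=\operatorname{dist}(z,\Omega)$.

**Lemma 2.1** ([25]) *If $p=P_X(z)$ and $x\in X$, then $\langle z-p,p-x\rangle\ge0$ and $\|z-p\|^2+\|p-x\|^2\le\|z-x\|^2$. Moreover, $P_X$ is nonexpansive.*

**Lemma 2.2** ([25, Chapter 5]) *Suppose that $\Omega\ne\emptyset$ and that $\|z_k-z^*\|$ is nonincreasing for every $z^*\in\Omega$.*

(i) *If all weak cluster points of $(z_k)$ lie in $\Omega$, then $(z_k)$ converges weakly to a point of $\Omega$.*

(ii) *If $d(z_k)\to0$, then $(z_k)$ converges strongly to some $z_\infty\in\Omega$, and $\|z_k-z_\infty\|\le2d(z_k)$.*

**Definition 2.1** Let $s\in(0,1)$, and let $U$ be a closed ball centred at a point of $\Omega$. The pair $(X,Y)$ satisfies the *error bound with constant $s$ on $U$* if

$$s\,d(x)\le \operatorname{dist}(x,Y)\qquad\text{for all }x\in X\cap U. \tag{3}$$

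We then write $c=\sqrt{1-s^2}$.

This is bounded linear regularity. It holds on each such ball, with some $s$, if $X\cap\operatorname{int}Y\ne\emptyset$ or if $X,Y$ are intersecting polyhedra in a Euclidean space [6]. Note that $P_X$ and $P_Y$ map $U$ into itself.

Fix positive numbers $a\ge\|A\|^2$ and $b\ge\|B\|^2$, and define

$$D_A=(aI-A^*A)^{1/2},\qquad J_Ax=(Ax,D_Ax)\in H_3\times H_1 .$$

Define $D_B$ and $J_B$ in the same way, using $b$.

**Lemma 2.3** *We have $J_A^*J_A=aI$, and the set $J_A(C)$ is closed and convex. The projection of $(w,D_Ax)$ onto it is $J_Au$, where*

$$u=P_C\big(x-a^{-1}A^*(Ax-w)\big).$$

*Proof* The identity is immediate, so $J_A$ is a multiple of an isometry. For $\zeta=(w,D_Ax)$, the functions $\|J_Au-\zeta\|^2$ and $a\|u-a^{-1}J_A^*\zeta\|^2$ of $u$ differ by a constant. Finally, $J_A^*\zeta=A^*w+ax-A^*Ax$. □

## 3 Main results

We first analyze Algorithm 1.1 and then apply it to the SEP in two ways.

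### 3.1 Relaxed projections onto two sets

Put $n_k=z_k-p_k$ and $r_k=p_k-p_{k+1}$. Since $z_{k+1}=p_k-\theta_kn_k$, we have

$$r_k=n_{k+1}+\theta_kn_k. \tag{4}$$

The points $p_{k-1}$ and $p_{k+1}$ are projections onto the same set. Hence Lemma 2.1 gives, for $k\geq1$,

$$\langle n_{k+1},p_{k+1}-p_{k-1}\rangle\ge0\ge\langle n_{k-1},p_{k+1}-p_{k-1}\rangle. \tag{5}$$

A contraction argument compares the iterates only with solutions. The acceleration comes from using both inequalities in (5) as well.

**Lemma 3.1** *For every $z^*\in\Omega$, we have $\|p_k-z^*\|\le\|z_k-z^*\|$ and*

$$\|z_{k+1}-z^*\|^2\le\|z_k-z^*\|^2-\gamma_k(2-\gamma_k)\|n_k\|^2. \tag{6}$$

*If $\Omega\ne\emptyset$, then also $\|n_k\|\le d(z_k)\le d(z_0)$ and*

$$\Delta_k:=\|n_{k+1}\|^2-\theta_k^2\|n_k\|^2\le d(p_k)^2-d(p_{k+1})^2. \tag{7}$$

*Proof* From $\langle n_k,p_k-z^*\rangle\ge0$ we get

$$\|p_k-z^*\|^2+\|n_k\|^2\le\|z_k-z^*\|^2,\qquad \|z_{k+1}-z^*\|^2\le\|p_k-z^*\|^2+\theta_k^2\|n_k\|^2 .$$

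Since $1-\theta_k^2=\gamma_k(2-\gamma_k)$, these give every claim except (7). For (7), combine the first inequality at index $k+1$ with the second at index $k$, and take $z^*=P_\Omega(p_k)$. □

When $\theta_0=0$, define $q_0=p_1$ and

$$q_k=\frac{p_{k+1}+\theta_kp_{k-1}}{1+\theta_k},\qquad k\ge1 .$$

Then $q_k\in X_{k+1}$, so $\operatorname{dist}(p_k,X)+\operatorname{dist}(p_k,Y)\le\|p_k-q_k\|$.

**Theorem 3.1** *Let $(z_k)$ and $(p_k)$ be generated by Algorithm 1.1.*

(i) *If $\Omega\ne\emptyset$ and $\theta_k=k/(k+2)$, then*

$$\|p_k-q_k\|\le\frac{d(z_0)}{k+1},\qquad k\ge0,$$

*and $(z_k)$ and $(p_k)$ converge weakly to the same point of $\Omega$.*

(ii) *If $\delta=\operatorname{dist}(X,Y)$ is attained at $(x^*,y^*)\in X\times Y$ and $\theta_k=k/(k+3)$, then*

$$\|p_k-q_k\|^2-\delta^2\le\frac{4\|z_0-y^*\|^2}{(k+1)(k+2)},\qquad k\ge0.$$

*Proof* Write $\theta_k=k/(k+\alpha)$ with $\alpha\in\{2,3\}$. In case (i), take $x^*=y^*=P_\Omega(z_0)$. Let $p_k^*=x^*$ for even $k$ and $p_k^*=y^*$ for odd $k$, and set

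$$\hat p_k=p_k-p_k^*,\qquad \delta_k=p_k^*-p_{k+1}^*,\qquad e_k=p_k-q_k .$$

Since $p_k^*=P_{X_k}(p_{k+1}^*)$, Lemma 2.1 gives

$$\tau_k:=\langle n_k,\hat p_k\rangle\ge0,\qquad h_k:=\langle\delta_k,\hat p_k\rangle\ge0 .$$

Terms with index $-1$ below have coefficient zero and are omitted. By (4),

$$(2k+\alpha)e_k=(k+\alpha)r_k-kr_{k-1}=(k+\alpha)n_{k+1}-k\theta_{k-1}n_{k-1}. \tag{8}$$

*Step 1: an energy inequality.* Define

$$\zeta_k=(k+\alpha-1)\hat p_k-k\hat p_{k-1},\qquad g_k=(k+\alpha)(k+\alpha-1)\hat p_{k+1}-k(k+1)\hat p_{k-1}.$$

Then

$$\zeta_k-\zeta_{k+1}=(2k+\alpha)\hat p_k-(k+\alpha)\hat p_{k+1}-k\hat p_{k-1}=(2k+\alpha)(e_k-\delta_k). \tag{9}$$

Also $\zeta_k+\zeta_{k+1}=(\alpha-2)\hat p_k+(k+\alpha)\hat p_{k+1}-k\hat p_{k-1}$. Eliminating $\hat p_k$ by (9) gives

$$(2k+\alpha)(\zeta_k+\zeta_{k+1})=(\alpha-2)(2k+\alpha)(e_k-\delta_k)+2g_k .$$

Take the inner product with $e_k-\delta_k$. Since $\alpha\ge2$, we obtain

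$$\|\zeta_k\|^2-\|\zeta_{k+1}\|^2\ge2\langle e_k,g_k\rangle-2\langle\delta_k,g_k\rangle. \tag{10}$$

*Step 2: the partial sums of $\langle e_k,g_k\rangle$ are nonnegative.* We can write $g_k$ in two ways, the second for $k\ge1$:

$$\begin{aligned}g_k&=(\alpha-1)(2k+\alpha)\hat p_{k+1}+k(k+1)(p_{k+1}-p_{k-1})\\&=(\alpha-1)(2k+\alpha)\hat p_{k-1}+(k+\alpha)(k+\alpha-1)(p_{k+1}-p_{k-1}).\end{aligned}$$

Pair the first expression with $n_{k+1}$ and the second with $n_{k-1}$. Then (5) and (8) give

$$\langle e_k,g_k\rangle\ge(\alpha-1)\big[(k+\alpha)\tau_{k+1}-k\theta_{k-1}\tau_{k-1}\big].$$

Sum the brackets over $0\le k<K$. The coefficient of $\tau_0$ is zero because $\theta_0=0$. For $1\le j\le K$, the coefficient of $\tau_j$ is at least $(j-1+\alpha)-(j+1)\theta_j\ge0$. Therefore (10) yields

$$\|\zeta_K\|^2-2\sum_{k<K}\langle\delta_k,g_k\rangle\le\|\zeta_0\|^2=(\alpha-1)^2\|\hat p_0\|^2. \tag{11}$$

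*Step 3: proof of* (i). Here $\delta_k=0$, so $\|\zeta_k\|\le d(z_0)$ for all $k$. By (9), $(2k+2)\|e_k\|\le2d(z_0)$, which is the stated bound.

Since $\zeta_{k+1}=\hat p_{k+1}-(k+1)r_k$, we also have $\|r_k\|\le2d(z_0)/(k+1)$. By (4) and Lemma 3.1, there is $M>0$ such that

$$\big|\|n_{k+1}\|-\|n_k\|\big|\le\|r_k\|+(1-\theta_k)\|n_k\|\le M/k,\qquad k\ge1.$$

By (6), $\sum_{k\geq1}\|n_k\|^2/k<\infty$. If $\|n_k\|\ge2\varepsilon$, then $\|n_j\|\ge\varepsilon$ for $k\le j\le(1+\varepsilon/M)k$. These indices contribute at least $\varepsilon^2\log(1+\varepsilon/M)$ to the series, so this happens for only finitely many $k$.

Thus $n_k\to0$, and both $z_k-p_k$ and $z_k-p_{k+1}$ tend to zero. Every weak cluster point of $(z_k)$ therefore lies in $\Omega$, and Lemma 2.2(i) applies.

*Step 4: proof of* (ii). Put $S_k=(k+1)(k+2)h_k$ and $S_{-1}=0$. Since $\delta_{k\pm1}=-\delta_k$, we have $-\langle\delta_k,g_k\rangle=S_{k+1}-S_{k-1}$. Hence (11) becomes

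$$L_K:=\|\zeta_K\|^2+2S_K+2S_{K-1}\le4\big(\|\hat p_0\|^2+h_0\big).$$

As $\tau_0\ge0$ and $\hat p_0=P_X(z_0)-P_X(y^*)$,

$$\|\hat p_0\|^2+h_0=\langle p_0-y^*,\hat p_0\rangle\le\langle z_0-y^*,\hat p_0\rangle\le\|z_0-y^*\|^2 .$$

Finally, (9) and the Cauchy–Schwarz inequality give

$$\begin{aligned}(2k+3)\big(\|e_k\|^2-\delta^2\big)&=\frac{\|\zeta_k-\zeta_{k+1}\|^2}{2k+3}+2\big[kh_{k-1}+(2k+3)h_k+(k+3)h_{k+1}\big]\\&\le\frac{L_k}{k+1}+\frac{L_{k+1}}{k+2}\le\frac{4(2k+3)\|z_0-y^*\|^2}{(k+1)(k+2)} .\end{aligned}$$

This proves (ii). □

We now turn to linear convergence. The next lemma provides a quantity that is multiplied by at most $\theta$ at each step, for any two convex sets.

**Lemma 3.2** (i) *For any parameters $\theta_k\in[0,1)$, the sequence $(\|r_k\|)$ is nonincreasing.*

(ii) *If $\theta_k\equiv\theta$, then*

$$G_k:=\frac{1+\theta}2\|r_k\|^2-\frac{1-\theta}2\Delta_k$$

*satisfies $G_k\le\theta G_{k-1}$ for $k\geq1$. If also $\Omega\ne\emptyset$, then $G_k\le4\theta^{k+1}d(z_0)^2$.*

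*Proof* Let $v=p_{k-1}-p_{k+1}=r_{k-1}+r_k$. By (4), $\theta_kr_{k-1}-r_k=\theta_k\theta_{k-1}n_{k-1}-n_{k+1}$. So (5) gives

$$0\le\langle\theta_kr_{k-1}-r_k,v\rangle=\frac{1+\theta_k}2\big(\|r_{k-1}\|^2-\|r_k\|^2\big)-\frac{1-\theta_k}2\|v\|^2,$$

which proves (i).

For (ii), expanding with (4) gives

$$G_k=\theta\big(\|n_{k+1}\|^2+(1+\theta)\langle n_k,n_{k+1}\rangle+\theta\|n_k\|^2\big).$$

Since $v=n_{k+1}+(1+\theta)n_k+\theta n_{k-1}$, it follows from (5) that

$$G_k-\theta G_{k-1}=\theta\langle n_{k+1}-\theta n_{k-1},v\rangle\le0 .$$

Finally, $\|n_0\|,\|n_1\|\le d(z_0)$ gives $G_0\le4\theta\, d(z_0)^2$. □

To bound $G_k$ from below, we show that the error bound implies a law of cosines.

**Lemma 3.3** *If (3) holds, then for all $x\in X\cap U$ and $y\in Y\cap U$,*

$$\|x-y\|^2\ge d(x)^2+d(y)^2-2c\,d(x)d(y). \tag{12}$$

*Proof* Let $y'=P_Y(x)$. By (3), $\|x-y'\|\ge s\,d(x)$. Lemma 2.1 gives $d(y')^2\le d(x)^2-\|x-y'\|^2$, so $d(y')\le c\,d(x)$. Using Lemma 2.1 again, and the fact that $d$ is $1$-Lipschitz, we get

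$$\|x-y\|^2\ge\|x-y'\|^2+\|y-y'\|^2\ge s^2d(x)^2+\big(d(y)-c\,d(x)\big)_+^2. \tag{13}$$

This is (12) when $d(y)\ge c\,d(x)$.

By (13) and the Cauchy–Schwarz inequality,

$$s\,d(y)\le c\cdot s\,d(x)+s\big(d(y)-c\,d(x)\big)_+\le\|x-y\| .$$

Taking $x=P_X(y)\in U$ shows that (3) also holds with $X$ and $Y$ exchanged. Hence (12) holds when $d(x)\ge c\,d(y)$ as well. Since $c<1$, one of the two cases always occurs. □

Let $\varrho(\theta)$ be the largest modulus of a root of Young's equation

$$\lambda^2-(1+\theta)c\lambda+\theta=0, \tag{14}$$

and put $\theta_s=(1-s)/(1+s)$. For $\theta\in[0,1)$ we have $\sqrt\theta\le\varrho(\theta)<1$. If $\theta\ge\theta_s$, then $(1+\theta)c\le2\sqrt\theta$ and $\varrho(\theta)=\sqrt\theta$. If $\theta<\theta_s$, the left side of (14) is negative at $\lambda=\sqrt{\theta_s}$, so the roots are real and $\varrho(\theta)>\sqrt{\theta_s}$.

**Theorem 3.2** *Suppose that (3) holds, $z_0\in U$ and $\theta_k\equiv\theta\in[0,1)$. Write $\varrho=\varrho(\theta)$. Then $(z_k)$ converges strongly to some $z_\infty\in\Omega$, and for $k\ge1$,*

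$$d(p_k)\le(2k+1)\varrho^k\,d(z_0),\qquad \|z_k-z_\infty\|\le2k^2\varrho^{k-1}d(z_0).$$

*In particular, $\gamma_k\equiv2/(1+s)$ gives the factor $\varrho^2=(1-s)/(1+s)$ per pair of projections.*

*Proof* Write $d_k=d(p_k)$ and $R=d(z_0)$. By Lemma 3.1, all $p_k$ lie in $U$. Combining (7), (12) and Lemma 3.2(ii), we obtain

$$d_{k+1}^2-(1+\theta)c\,d_kd_{k+1}+\theta d_k^2\le G_k\le4\theta^{k+1}R^2 .$$

Suppose that $d_{k+1}>\varrho d_k$. If (14) has real roots $\lambda_1\le\varrho$, the left side equals $(d_{k+1}-\lambda_1d_k)(d_{k+1}-\varrho d_k)$. Otherwise $(1+\theta)c<2\varrho$ and $\theta=\varrho^2$. In both cases the left side is at least $(d_{k+1}-\varrho d_k)^2$. Since $\theta\le\varrho^2$, it follows that for every $k$,

$$d_{k+1}\le\varrho d_k+2\varrho^{k+1}R .$$

As $d_0\le R$, induction gives the first bound.

Next, $d(z_{k+1})\le d_k+\theta\|n_k\|\le d_k+\varrho\, d(z_k)$ and $d(z_1)\le R$. Induction gives $d(z_k)\le k^2\varrho^{k-1}R$, and Lemma 2.2(ii) completes the proof. □

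**Remark 3.1** The factor $\varrho(\theta)$ is attained by two lines (Example 5.1). Thus, among all pairs of convex sets with a given constant $s$, two lines have the worst convergence factor for every $\gamma\in[1,2)$.

The constant $s$ is rarely known. The following rule estimates it without extra projections.

**Algorithm 3.1** Put $k_j=j(j-1)$ and $c_1=0$. For $j=1,2,\dots$, run Algorithm 1.1 with $\theta_{k_j}=0$ and

$$\theta_k=\vartheta_j:=\frac{1-\sqrt{1-c_j^2}}{1+\sqrt{1-c_j^2}}\qquad\text{for }k_j<k<k_{j+1}.$$

Let $\varepsilon_j=\|r_{k_j}\|=\operatorname{dist}(p_{k_j},Y)$, and stop if this number is zero. As soon as $\varepsilon_{j+1}$ is available, set

$$\lambda_j=\max\Big\{\sqrt{\vartheta_j},\ \Big(\frac{\varepsilon_{j+1}}{4j(4j+1)\varepsilon_j}\Big)^{1/(2j)}\Big\},\qquad c_{j+1}=\frac{\lambda_j+\vartheta_j/\lambda_j}{1+\vartheta_j}.$$

**Theorem 3.3** *Suppose that (3) holds and $z_0\in U$. Then Algorithm 3.1 either stops at a point of $\Omega$, or $z_k\to z_\infty\in\Omega$ with*

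$$\limsup_{k\to\infty}\|z_k-z_\infty\|^{1/k}\le\sqrt{\frac{1-s}{1+s}} .$$

*Proof* Assume that the algorithm does not stop. Suppose inductively that $c_j\le c$, and write $m=2j$ and $\varrho=\varrho(\vartheta_j)$. We claim that

$$\varepsilon_{j+1}\le2m(2m+1)\varrho^m\varepsilon_j. \tag{15}$$

The points $p_{k_j},\dots,p_{k_{j+1}}$ are those produced from the starting point $p_{k_j}\in X\cap U$ with the constant parameter $\vartheta_j$. Theorem 3.2 and (3) give

$$\varepsilon_{j+1}\le d(p_{k_{j+1}})\le(2m+1)\varrho^m\varepsilon_j/s .$$

This proves (15) if $2ms\ge1$. If $2ms<1$, then $\varrho^m\ge\theta_s^{m/2}\ge(1-s)^m\ge1/2$, and (15) follows from Lemma 3.2(i).

By (15), $\sqrt{\vartheta_j}\le\lambda_j\le\varrho<1$. Since $c_j=2\sqrt{\vartheta_j}/(1+\vartheta_j)$, we have

$$c_{j+1}-c_j=\frac{(\lambda_j-\sqrt{\vartheta_j})^2}{\lambda_j(1+\vartheta_j)}\ge\frac12\big(\lambda_j-\sqrt{\vartheta_j}\big)^2. \tag{16}$$

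If $\lambda_j=\sqrt{\vartheta_j}$, then $c_{j+1}=c_j$. Otherwise $\varrho>\sqrt{\vartheta_j}$ is a real root of (14). As $\lambda+\vartheta_j/\lambda$ increases for $\lambda>\sqrt{\vartheta_j}$, we then get

$$c_{j+1}\le\frac{\varrho+\vartheta_j/\varrho}{1+\vartheta_j}=c.$$

Thus $(c_j)$ is nondecreasing and bounded by $c$, so $\vartheta_j\le\theta_s$. By (16), $\limsup\lambda_j\le\sqrt{\theta_s}$.

By definition, $\varepsilon_{j+1}\le4j(4j+1)\lambda_j^{2j}\varepsilon_j$. Since $\sum_{i<j}2i=k_j$ and $\sum_{i<j}\log(4i(4i+1))=o(k_j)$, we get $\limsup\varepsilon_j^{1/k_j}\le\sqrt{\theta_s}$. For $k>k_j$ we have $d(z_k)\le d(p_{k_j})\le\varepsilon_j/s$. Lemma 2.2(ii) and $k_{j+1}/k_j\to1$ finish the proof. □

### 3.2 A simultaneous projection algorithm

We return to the SEP. Let $\Gamma$ be the set of minimizers of $\|Ax-By\|$ over $C\times Q$, assumed nonempty, and let $\delta$ be the minimum value. Problem (1) is consistent exactly when $\delta=0$. We measure distances in $H_1\times H_2$ by

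$$\|(x,y)\|^2=a\|x\|^2+b\|y\|^2 .$$

Fix $(x^0,y^0)\in C\times Q$. Let $(x^*,y^*)$ be the nearest point of $\Gamma$, and let $R$ be its distance from $(x^0,y^0)$. For linear convergence we assume that $\delta=0$ and that, for some $\sigma\in(0,1)$,

$$\sigma\operatorname{dist}\big((x,y),\Gamma\big)\le\|Ax-By\| \tag{17}$$

for all $(x,y)\in C\times Q$ with $\sqrt a\|x-x^*\|\le R$ and $\sqrt b\|y-y^*\|\le R$.

**Algorithm 3.2** Set $w_1^0=Ax^0$ and $w_2^0=By^0$. For $k=0,1,2,\dots$, compute

$$\begin{cases}u^k=P_C\big(x^k-a^{-1}A^*(Ax^k-w_1^k)\big),\\ v^k=P_Q\big(y^k-b^{-1}B^*(By^k-w_2^k)\big),\\ (x^{k+1},y^{k+1},\tilde w_1,\tilde w_2)=(1-\gamma_{2k})(x^k,y^k,w_1^k,w_2^k)+\gamma_{2k}(u^k,v^k,Au^k,Bv^k),\\ w_i^{k+1}=(1-\gamma_{2k+1})\tilde w_i+\gamma_{2k+1}(\tilde w_1+\tilde w_2)/2,\qquad i=1,2.\end{cases}$$

**Remark 3.2** With all parameters equal to $1$, the iterations $k\ge1$ are the simultaneous algorithm (2) with $\beta=1/(2a)$ and $\beta'=1/(2b)$. For any parameters, $Ax^{k+1}$ and $By^{k+1}$ are available by linearity. An iteration therefore uses each of $A,A^*,B,B^*,P_C,P_Q$ once.

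**Theorem 3.4** *Let $(u^k,v^k)\in C\times Q$ be generated by Algorithm 3.2.*

(i) *If $\delta=0$ and $\gamma_k=2-2/(k+2)$, then $(u^k,v^k)$ converges weakly to a solution of (1), and*

$$\|Au^k-Bv^k\|\le\frac{\sqrt2\,R}{2k+1}.$$

(ii) *If $\gamma_k=2-3/(k+3)$, then*

$$\|Au^k-Bv^k\|^2-\delta^2\le\frac{4(R+\delta)^2}{(k+1)(2k+1)}.$$

(iii) *Suppose that $\delta=0$ and (17) holds, and put $s=\sigma/\sqrt2$. If $\gamma_k\equiv2/(1+s)$, or if the parameters are chosen by Algorithm 3.1 for the sets (18), then $(u^k,v^k)$ converges strongly to a solution. The R-linear factor is at most $(\sqrt2-\sigma)/(\sqrt2+\sigma)$.*

*Proof* In $H=H_3\times H_1\times H_3\times H_2$, with the usual product norm, take

$$X=J_A(C)\times J_B(Q),\qquad Y=\{(w_1,\xi,w_2,\eta):w_1=w_2\}. \tag{18}$$

By Lemma 2.3, Algorithm 3.2 is Algorithm 1.1 with

$$z_{2k}=(w_1^k,D_Ax^k,w_2^k,D_By^k),\qquad p_{2k}=(J_Au^k,J_Bv^k).$$

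The map $(x,y)\mapsto(J_Ax,J_By)$ is a linear isometry for the weighted norm, and

$$\operatorname{dist}\big((J_Ax,J_By),Y\big)=\|Ax-By\|/\sqrt2 .$$

If $\delta=0$, this isometry maps $\Gamma$ onto $\Omega$, so $d(z_0)=R$. Then (i) follows from Theorem 3.1(i).

In general, $(J_Ax^*,J_By^*)$ and its projection onto $Y$ attain $\operatorname{dist}(X,Y)=\delta/\sqrt2$. That projection lies within $R+\delta$ of $z_0$, so (ii) follows from Theorem 3.1(ii).

Finally, (17) gives (3) with $s=\sigma/\sqrt2$ on the ball of radius $R$ about $(J_Ax^*,J_By^*)$. Since $\|p_{2k}-z_\infty\|\le\|z_{2k}-z_\infty\|$, Theorems 3.2 and 3.3 give (iii). □

### 3.3 An alternating projection algorithm

**Algorithm 3.3** Set $w^0=Ax^0$. For $k=0,1,2,\dots$, compute

$$\begin{cases}u^k=P_C\big(x^k-a^{-1}A^*(Ax^k-w^k)\big),\\ (x^{k+1},\tilde w)=(1-\gamma_{2k})(x^k,w^k)+\gamma_{2k}(u^k,Au^k),\\ v^k=P_Q\big(y^k-b^{-1}B^*(By^k-\tilde w)\big),\\ (y^{k+1},w^{k+1})=(1-\gamma_{2k+1})(y^k,\tilde w)+\gamma_{2k+1}(v^k,Bv^k).\end{cases}$$

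With all parameters equal to $1$, the iterations $k\ge1$ are the alternating algorithm (2) with $\beta=1/a$ and $\beta'=1/b$. The cost per iteration is that of Algorithm 3.2. To report the residual, we use the points of $Q$ given by

$$\bar v^0=v^0,\qquad \bar v^k=(v^k+\theta_{2k}v^{k-1})/\gamma_{2k}.$$

**Theorem 3.5** *Let $(u^k,v^k)\in C\times Q$ be generated by Algorithm 3.3.*

(i) *If $\delta=0$ and $\gamma_k=2-2/(k+2)$, then $(u^k,v^k)$ converges weakly to a solution of (1), and*

$$\|Au^k-B\bar v^k\|\le\frac{R}{2k+1}.$$

(ii) *If $\gamma_k=2-3/(k+3)$, then*

$$\|Au^k-B\bar v^k\|^2-\delta^2\le\frac{2(R+\delta)^2}{(k+1)(2k+1)}.$$

(iii) *Suppose that $\delta=0$ and (17) holds, and put $s=\sigma/\sqrt{1+\sigma^2}$. If $\gamma_k\equiv2/(1+s)$, or if the parameters are chosen by Algorithm 3.1 for the sets (19), then $(u^k,v^k)$ converges strongly to a solution. The R-linear factor is at most $(\sqrt{1+\sigma^2}-\sigma)^2$.*

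*Proof* In $H=H_3\times H_1\times H_2$, with the usual product norm, take

$$X=\{(Ax,D_Ax,\eta):x\in C,\ \eta\in H_2\},\qquad Y=\{(By,\xi,D_By):y\in Q,\ \xi\in H_1\}. \tag{19}$$

By Lemma 2.3, Algorithm 3.3 is Algorithm 1.1 with $z_{2k}=(w^k,D_Ax^k,D_By^k)$ and

$$p_{2k}=(Au^k,D_Au^k,D_By^k),\qquad p_{2k+1}=(Bv^k,D_Ax^{k+1},D_Bv^k).$$

The set $\Omega$ consists of the points $(Ax,D_Ax,D_By)$ for which $(x,y)$ solves (1). We recover $u^k$ from $p_{2k}$ by $a^{-1}J_A^*$, and $v^k$ from $p_{2k+1}$ by $b^{-1}J_B^*$. Weak and R-linear convergence therefore pass from $(p_k)$ to $(u^k,v^k)$.

The first component of $p_{2k}-q_{2k}$ is $Au^k-B\bar v^k$. The points $z^*=(Ax^*,D_Ax^*,D_By^*)$ and $(By^*,D_Ax^*,D_By^*)$ attain $\operatorname{dist}(X,Y)=\delta$, and $\|z_0-z^*\|\le R$. Theorem 3.1 now gives (i) and (ii).

For (iii), let $U$ be the ball of radius $R$ about $z^*$, and let $p=(Ax,D_Ax,\eta)\in X\cap U$. Then $P_Y(p)=(By,D_Ax,D_By)$ for some $y\in Q$, and this point also lies in $U$. Hence (17) applies to $(x,y)$. If $(x',y')$ is the solution nearest to $(x,y)$, then

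$$\begin{aligned}d(p)&\le\big\|\big(J_A(x-x'),D_B(y-y')\big)\big\|+\|\eta-D_By\|\\&\le\sigma^{-1}\|Ax-By\|+\|\eta-D_By\|\le\sqrt{1+\sigma^{-2}}\,\operatorname{dist}(p,Y).\end{aligned}$$

So (3) holds with the stated $s$, and Theorems 3.2 and 3.3 apply. □

**Remark 3.3** For consistent problems, both algorithms satisfy the contraction inequality (6) in the variable $z_k$. For comparison, the standard estimate for FISTA [4], applied in the weighted norm with Lipschitz constant $2$, bounds the residual by $2\sqrt2R/(k+1)$.

## 4 Applications

Given a nonempty closed convex set $Q\subseteq H_3$, the split feasibility problem asks for a point of

$$\Sigma=\{x\in C:Ax\in Q\}.$$

This is (1) with $B=I$. Taking $b=1$ removes the variable $y^k$ from Algorithm 3.3.

**Algorithm 4.1** Choose $x^0\in C$ and set $w^0=Ax^0$. For $k=0,1,2,\dots$, compute

$$\begin{cases}u^k=P_C\big(x^k-a^{-1}A^*(Ax^k-w^k)\big),\\ (x^{k+1},\tilde w)=(1-\gamma_{2k})(x^k,w^k)+\gamma_{2k}(u^k,Au^k),\\ w^{k+1}=(1-\gamma_{2k+1})\tilde w+\gamma_{2k+1}P_Q(\tilde w).\end{cases}$$

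With all parameters equal to $1$, this is the usual CQ algorithm.

**Theorem 4.1** *Assume that $\Sigma\ne\emptyset$.*

(i) *If $\gamma_k=2-2/(k+2)$, then $(u^k)$ converges weakly to a point of $\Sigma$, and*

$$\operatorname{dist}(Au^k,Q)\le\frac{\sqrt a\,\operatorname{dist}(x^0,\Sigma)}{2k+1}.$$

(ii) *Suppose that $\sigma\sqrt a\operatorname{dist}(x,\Sigma)\le\operatorname{dist}(Ax,Q)$ on $C$ for some $\sigma\in(0,1)$. If $\gamma_k\equiv2/(1+\sigma)$, then*

$$\operatorname{dist}(u^k,\Sigma)\le(4k+1)\Big(\frac{1-\sigma}{1+\sigma}\Big)^k\operatorname{dist}(x^0,\Sigma).$$

*Proof* The method is Algorithm 1.1 for $X=J_A(C)$ and $Y=Q\times H_1$, with $p_{2k}=J_Au^k$. For $x\in C$ we have $\operatorname{dist}(J_Ax,Y)=\operatorname{dist}(Ax,Q)$ and $d(J_Ax)=\sqrt a\operatorname{dist}(x,\Sigma)$. Apply Theorem 3.1(i), and Theorem 3.2 with $s=\sigma$. □

**Remark 4.1** The bound in (i) and the factor in (ii) are the classical Chebyshev values for an unconstrained linear equation. Here they hold with arbitrary closed convex constraints on both $x$ and $Ax$.

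## 5 Worst-case examples

In place of numerical experiments, we give examples that can be analyzed exactly.

**Example 5.1** Let $X,Y\subset\mathbb R^2$ be lines through the origin at an acute angle with sine $s$, so that (3) holds with equality. Take $z_0\in X\setminus\{0\}$ and $\theta_k\equiv\theta$.

By (4), the vector $(1+\theta)p_k-p_{k+1}-\theta p_{k-1}=n_{k+1}-\theta^2n_{k-1}$ is orthogonal to $X_{k+1}$. The signed coordinate $\pi_k$ of $p_k$ along its line therefore satisfies

$$\pi_1=c\pi_0,\qquad \pi_{k+1}=(1+\theta)c\pi_k-\theta\pi_{k-1}.$$

If (14) has distinct real roots, then $c$ exceeds their mean, so the larger root is present in $\pi_k$. Otherwise both roots have modulus $\varrho(\theta)$. In either case $\limsup d(p_k)^{1/k}=\varrho(\theta)$.

For $s=10^{-3}$, unrelaxed projections need more than $2.7\times10^7$ steps to reduce the error by $10^{-6}$ on this example. With $\gamma=2/(1+s)$, Theorem 3.2 guarantees that $25{,}000$ steps suffice for every pair of convex sets with this constant.

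**Theorem 5.1** *Consider a deterministic method in $\ell^2$ that accesses $X$ and $Y$ only through $k$ evaluations of $P_X$ or $P_Y$, at points of its choice, and then returns a point $p$. There are closed affine subspaces $X\ni0$ and $Y$, with $\Omega\neq\emptyset$ and $d(0)>0$, such that*

$$\operatorname{dist}(p,X)+\operatorname{dist}(p,Y)\ge\frac{d(0)}{k+1}.$$

*Proof* Put $n=k+1$. For orthonormal vectors $f_1,\dots,f_n$, write $\xi_i=\langle z,f_i\rangle$. Let $X$ be defined by $\xi_i=\xi_{i+1}$ for odd $i<n$. Let $Y$ be defined by $\xi_1=1$ and $\xi_i=\xi_{i+1}$ for even $i$ with $2\le i<n$. Then $d(0)=\sqrt n$.

At the $j$th query, choose $f_j$ orthogonal to the earlier $f_i$ and to the first $j$ query points. The $j$th query point then has $\xi_i=0$ for all $i\ge j$. Its projection is thus determined by $f_1,\dots,f_j$, so the construction is consistent. Finally, choose $f_n$ orthogonal to the earlier $f_i$, to all query points and to $p$.

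For $z=p$ we have $\xi_n=0$, and hence

$$1=(1-\xi_1)+\sum_{i=1}^{n-1}(\xi_i-\xi_{i+1})\le\sqrt n\,\operatorname{dist}(p,Y)+\sqrt n\,\operatorname{dist}(p,X).$$

Here we applied the Cauchy–Schwarz inequality separately to the terms belonging to $Y$ and to $X$. □

If $z_0\in X$, then $p_0=z_0$ and $p_k$ costs $k$ projections. The bound in Theorem 3.1(i) is therefore the exact minimax error.

To compare simultaneous and alternating methods, call a finite collection of products with $A,A^*,B,B^*$ a *round* if all its arguments are determined by earlier rounds. An iteration of a simultaneous algorithm consists of two rounds.

**Theorem 5.2** *Let $H_1=H_2=H_3=\ell^2$. Consider a deterministic method that knows $C,Q,a,b,x^0,y^0$, accesses $A$ and $B$ only through products, and returns $(x,y)\in C\times Q$.*

(i) *If it uses at most $2N$ products with $A$ or $A^*$, and any finite number with $B$ or $B^*$, then $\|Ax-By\|\ge R/(2N+2)$ for some consistent SEP with $R>0$.*

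(ii) *If it uses at most $2N$ rounds, then $\|Ax-By\|\ge\sqrt2R/(2N+2)$ for some consistent SEP with $R>0$.*

*Proof* Put $n=N+1$ and consider an orthonormal list $f_0,g_1,f_1,\dots,g_n,f_n$, with $f_0$ and $g_1$ fixed in advance. Take $C=\ell^2$, $Q=\{y:\langle y,f_0\rangle=1\}$, $x^0=0$ and $y^0=f_0$.

Let $E=\{1,\dots,n\}$ in case (i), and let $E$ consist of the odd members of this set in case (ii). Put $\xi_i=\langle x,f_i\rangle$ for $i\in E$, and $\xi_i=\langle y,f_i\rangle$ for the other $i\in\{0,\dots,n\}$. Define $A$ and $B$ by

$$Ax-By=\sum_{i=1}^n(\xi_i-\xi_{i-1})g_i .$$

The solutions are the pairs with all $\xi_i=1$. In case (i) we may take $a=4$ and $b=1$, so $R^2=4n$. In case (ii), each of $A$ and $B$ has orthogonal columns of squared length at most $2$. We may then take $a=b=2$, so $R^2=2n$.

The part of the list after $g_1$ has $2N+1$ members. At the $j$th counted product or round, choose its $j$th member orthogonal to the earlier members and to all arguments submitted so far.

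Each of the four operators maps a member of the list into the span of its neighbours, and annihilates vectors orthogonal to the list. Thus every answer depends only on members already chosen. In case (i), $B$ involves only $f_0$ and $g_1$, so its products reveal nothing new.

Choose the last member $f_n$ orthogonal to the output as well. Then $\xi_0=1$ and $\xi_n=0$, so $\|Ax-By\|\ge1/\sqrt n$. This is the asserted bound in both cases. □

**Remark 5.1** Since $(u^0,v^0)=(x^0,y^0)$, Algorithm 3.2 computes $(u^N,v^N)$ in $2N$ rounds. Algorithm 3.3 computes $(u^{N-1},\bar v^{N-1})$ with at most $N$ products with each operator. Table 1 compares the two at equal cost.

**Table 1** Worst-case residual for consistent problems, with at most $N\ge1$ products with each of $A,A^*,B,B^*$

| Deterministic methods | Lower bound | Upper bound by relaxation |
|---|---|---|
| Simultaneous ($2N$ rounds) | $\sqrt2R/(2N+2)$ | $\sqrt2R/(2N+1)$, Algorithm 3.2 |
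| Any order of products | $R/(2N+2)$ | $R/(2N-1)$, Algorithm 3.3 |

## 6 Conclusion

For two intersecting closed convex sets, a fixed sequence of relaxation parameters makes alternating projections exactly optimal among deterministic projection methods started in one of the sets. Under a linear error bound, constant over-relaxation obeys the same worst-case formula as for two lines.

These facts answer both questions drawn from [3] for consistent split equality problems, provided that bounds on the operator norms are known and auxiliary vectors in $H_3$ are allowed. Relaxed contraction methods attain the asymptotically optimal worst-case residual, and alternation is worth a factor of $\sqrt2$. Whether the same constants can be reached without bounds on the operator norms remains open.
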